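\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\KinvG}{\mathbf{K}\mathsf{G}_{\mathsf{inv}}}
\newcommand{\KbiG}{\mathbf{K}\mathsf{biG}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\inv}{{\sim}}
\newcommand{\Lbi}{\mathscr{L}_{\triangle}}
\newcommand{\Linv}{\mathscr{L}_{\sim}}
\newcommand{\Lall}{\mathscr{L}_{\mathsf{all}}}
\newcommand{\LJ}{\mathscr{L}_{\mathsf{J}}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\tr}{\mathfrak{t}}
\newcommand{\Kc}{\mathbb{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

\title{When Does the Involution Matter?\\ Ordinal Invariance in G\"odel Modal Logic}
\author{Claude}
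\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a formula of a G\"odel modal logic \emph{ordinal} if its value commutes with every increasing bijection of $[0,1]$. Bi-G\"odel formulas are ordinal, and we ask whether the involutive negation $1-x$, or any other connective, can produce new ordinal statements. Over finite fuzzy models it cannot: every ordinal formula has a bi-G\"odel equivalent, even if arbitrary functions on $[0,1]$ are admitted as connectives. Over finite crisp models the involution still adds nothing, while arbitrary connectives add exactly the modalities saying that several extrema are attained in one state. When infinite models are allowed, the involution does produce new ordinal statements, and no finite set of ordinal formulas generates them all by substitution. Finally, over each of these classes of models, a formula of the logic with involution is ordinal iff it commutes with squaring, and deciding this is $\pspace$-complete.
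\end{abstract}

\section{Introduction}\label{sec:introduction}
A traveller who says \emph{`I am more confident that the train is late than that it is cancelled'} commits only to an ordering of two beliefs. We may record the beliefs as $0.6$ and $0.3$, but $0.36$ and $0.09$ would do equally well. Thus, a purely qualitative statement should survive every \emph{rescaling}, i.e., every increasing bijection of $[0,1]$. We call such statements \emph{ordinal}. All formulas of the bi-G\"odel modal logic $\KbiG$ are ordinal.

B\'ilkov\'a, Ferguson, and Kozhemiachenko~\cite{BFK25} study the logic $\KinvG$, which also has the negation $\inv$ interpreted as $1-x$. Their invariance lemma \cite[Lemma~1(c)]{BFK25} assumes that $g(1-x)=1-g(x)$, and they point out that this assumption is needed. We ask \emph{for which formulas it can be dropped}. Equivalently, which formulas are independent of the decision to read $\inv$ as $1-x$ and not as another decreasing involution? The obvious guess is that these are the formulas from which $\inv$ can be eliminated. We show that the guess is right for finite models and wrong in the standard semantics. Let us first place the question in context.

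\paragraph{G\"odel modal logics and involution}
Propositional G\"odel logic with involution goes back to~\cite{EGHN00}. Its modal expansions are studied in~\cite{BFK24,BFK25,BFK25b}, and $\KbiG$ over fuzzy frames in~\cite{BFrK23}. Invariance under changes of scale is a standard tool in this area. It underlies the decidability of order-based modal logics~\cite{CMRR17}, and in \cite[Theorem~2]{BFK24} it is used to show that certain $\KinvG$-definable classes of frames are not $\KbiG$-definable. In these works, invariance serves as a necessary condition of definability. We are not aware of a converse. The characterisation of a fuzzy modal logic in~\cite{WSPK18} concerns behavioural distance, which depends on the numerical scale. Finite models have their own interest: they determine the witnessed G\"odel modal logic~\cite{FFGR26}.

\paragraph{Ordinal scales and collapse results}
The functions $[0,1]^n\to[0,1]$ that commute with rescalings are known in measurement theory as order invariant functions. Their description (cf.\ the survey~\cite{MM09}) settles the propositional case of our question. In database theory, generic collapse theorems use Ramsey's theorem to remove arithmetic from rescaling-invariant first-order queries on finite databases~\cite{OV96,BDLW98}. The result of such a collapse is a first-order formula over the order, which need not be modal. Indeed, we will see that the modal collapse fails on finite crisp models.

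Our question also resembles the invariant use of an auxiliary linear order in first-order logic. There, the order can be eliminated over all structures but, by Gurevich's example, not over finite ones \cite[Chapter~5]{Libkin04}. For the involution, the situation turns out to be the reverse.

\paragraph{Contributions and plan of the paper}
We consider the language $\Lbi$ of $\KbiG$, the language $\Linv$ of $\KinvG$, and the language $\Lall$ in which every function on $[0,1]$ is a connective. The last one contains the \L{}ukasiewicz and product connectives and all constants; no continuity or measurability is assumed. The modalities always have their G\"odel semantics. The table shows the ordinal fragments up to equivalence. Here, $\LJ$ expands $\Lbi$ with \emph{joint attainment} modalities and is strictly more expressive.
\begin{center}
\begin{tabular}{c|ccc}
&finite fuzzy models&finite crisp models&all (or all crisp) models\\\hline
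$\Linv$&$\Lbi$&$\Lbi$&not finitely generated\\
$\Lall$&$\Lbi$&$\LJ$&not finitely generated
\end{tabular}
\end{center}
We also show that for $\Linv$-formulas one rescaling, $x\mapsto x^2$, is a complete test of ordinality over each of these classes, and that ordinality is $\pspace$-complete.

Section~\ref{sec:language} introduces ordinal formulas. Sections~\ref{sec:fuzzy}, \ref{sec:crisp}, and~\ref{sec:standard} establish the three columns of the table. Section~\ref{sec:complexity} deals with the complexity, and Section~\ref{sec:conclusion} lists open questions.

\section{Language and ordinal formulas}\label{sec:language}
Given a countable set $\mathtt{Prop}$ of variables, we put
\[
\Lbi\ni\phi::=p\mid\mathbf 0\mid\mathbf 1\mid(\phi\wedge\phi)\mid(\phi\vee\phi)\mid(\phi\to\phi)\mid\triangle\phi\mid\Box\phi\mid\lozenge\phi .
\]
The language $\Linv$ adds $\inv$. It has the same expressive power as the language of~\cite{BFK25}. The language $\Lall$ adds an $n$-ary connective for every function $[0,1]^n\to[0,1]$, $n\geq0$.

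\begin{definition}[Models]
A \emph{(fuzzy) model} is $\M=\langle W,R,v\rangle$ with $W\neq\varnothing$, $R:W\times W\to[0,1]$, and $v:\mathtt{Prop}\times W\to[0,1]$. It is \emph{crisp} if $R$ takes values in $\{0,1\}$. Connectives are evaluated state by state: $\wedge$ and $\vee$ are $\min$ and $\max$; $a\to b$ is $1$ if $a\leq b$ and $b$ otherwise; $\triangle a$ is $1$ if $a=1$ and $0$ otherwise; $\inv a=1-a$. For the modalities,
\[
v(\Box\phi,w)=\inf_{u\in W}\{wRu\to v(\phi,u)\},\qquad
v(\lozenge\phi,w)=\sup_{u\in W}\{wRu\wedge v(\phi,u)\}.
\]
\end{definition}

\begin{convention}
We write $\neg\phi$ for $\phi\to\mathbf0$ and use $\leftrightarrow$ as usual. \emph{Depth} means modal depth. We call $wRu$ a \emph{weight}, and $u$ a \emph{successor} of $w$ if $wRu>0$. A state without successors is a \emph{leaf}. Throughout, $\Kc$ is one of four classes: all models, crisp models, finite models, finite crisp models. Two formulas are \emph{equivalent on $\Kc$} if they have equal values in all states of all models in $\Kc$.
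\end{convention}

\begin{definition}[Ordinal formulas]
A \emph{rescaling} is an increasing bijection $g:[0,1]\to[0,1]$. The model $g\M$ results from applying $g$ to all weights and all values of variables. A formula $\phi$ \emph{commutes with $g$ on $\Kc$} if $v_{g\M}(\phi,w)=g(v_\M(\phi,w))$ for all $\M\in\Kc$ and $w\in\M$. It is \emph{ordinal on $\Kc$} if it commutes with every rescaling.
\end{definition}

Rescalings are continuous and preserve infima and suprema, so every $\Lbi$-formula is ordinal. We will constantly use that every increasing bijection between finite subsets of $(0,1)$ extends to a rescaling.

\begin{example}
The traveller's statement is $\neg\triangle(\Box l\to\Box c)$, which is ordinal. The formula $\Box\triangle(s\leftrightarrow\inv s)$, used in~\cite{BFK25} to express confusion, is not: take one successor with $s=\frac12$ and square all values. The class of models matters too. On crisp models, $\inv\lozenge\inv p$ is equivalent to $\Box p$, hence ordinal. With one successor of weight $\frac12$ where $p=0$, its value is $\frac12$, and squaring the model changes this value to $\frac34$.
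\end{example}

Let $C_n=\{x\in(0,1)^n\mid x_1<\dots<x_n\}$ for $n\geq0$. For $x\in C_n$, we set $x_0=0$ and $x_{n+1}=1$. The following fact is well known~\cite{MM09}.

\begin{lemma}\label{lem:projection}
If $h:C_n\to[0,1]$ satisfies $h(gx)=g(h(x))$ for all rescalings $g$, then there is $i\in\{0,\dots,n+1\}$ s.t.\ $h(x)=x_i$ for all $x$.
\end{lemma}
\begin{proof}
A number other than $x_0,\dots,x_{n+1}$ is moved by some rescaling that fixes $x$. Thus, $h(x)=x_i$ for some $i$. The same $i$ works for all $x$ since rescalings act transitively on $C_n$.
\end{proof}

In particular, consider leaves in which the variables, together with $0$ and $1$, are ordered in one given way. In all of them, an ordinal formula copies the same variable or constant.

\section{Finite fuzzy models}\label{sec:fuzzy}
The main result of this section says that no choice of connectives yields a new ordinal statement about finite fuzzy models.

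\begin{theorem}\label{thm:fuzzy}
A formula of $\Lall$ is ordinal on finite models iff it is equivalent on finite models to a formula of $\Lbi$.
\end{theorem}

The difficulty is that the subformulas of an ordinal formula need not be ordinal. We therefore treat them as unknown functions and first analyse a single modal step.

\begin{definition}[Congruences]\label{def:congruence}
Fix $n\geq0$. A \emph{point} is a pair $(r,x)\in(0,1]\times C_n$, and $r$ is its \emph{weight}. For a finite set $X$ of points and $f:C_n\to[0,1]$, put
\[
\lozenge_fX=\max\{r\wedge f(x)\mid(r,x)\in X\},\qquad
\Box_fX=\min\{r\to f(x)\mid(r,x)\in X\},
\]
where $\max\varnothing=0$ and $\min\varnothing=1$. We write $\lozenge_i$ and $\Box_i$ when $f(x)=x_i$. Let $F$ be a finite set of functions $C_n\to[0,1]$. An \emph{$F$-congruence} is an equivalence relation $\approx$ on finite sets of points s.t.
\begin{itemize}
\item[(C1)] $X\approx Y$ implies $gX\approx gY$ for every rescaling $g$;
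\item[(C2)] $X\approx Y$ implies $X\cup U\approx Y\cup U$ for every finite $U$;
\item[(C3)] if $\lozenge_fX=\lozenge_fY$ and $\Box_fX=\Box_fY$ for all $f\in F$, then $X\approx Y$.
\end{itemize}
We say that $X$ \emph{absorbs} a point $P$ if $X\cup\{P\}\approx X$. We say that $Y$ \emph{covers} $(s,y)$ if $s\wedge f(y)\leq\lozenge_fY$ and $s\to f(y)\geq\Box_fY$ for all $f\in F$.
\end{definition}

Absorption has two basic properties.
\begin{itemize}
\item[(A1)] $X$ absorbs $P$ iff $gX$ absorbs $gP$.
\item[(A2)] If $X$ absorbs all members of $Y$, and $Y$ covers $P$, then $X$ absorbs $P$.
\end{itemize}
The first follows from (C1). For the second, (C2) gives $X\approx X\cup Y$ and (C3) gives $Y\approx Y\cup\{P\}$. Hence, $X\cup\{P\}\approx X\cup Y\cup\{P\}\approx X\cup Y\approx X$.

We also note that any $x,y\in C_n$ are joined by a \emph{path} in $C_n$, each step of which replaces one $x_i$ with $y_i$. First make the replacements with $y_i<x_i$ from left to right, and then the remaining ones from right to left.

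The next lemma is all that we need to know about $F$. Its proof borrows the counting argument which shows that the lexicographic order has no real-valued representation~\cite{Debreu54}.

\begin{lemma}\label{lem:comparison}
Let $x,y\in C_n$ differ exactly in coordinate $i$, and let $z\in[0,1]$. There is a rescaling $g$ s.t.\ each $f\in F$ satisfies one of the following:
\begin{itemize}
\item[(a)] $f(gx)-g(z)$ and $f(gy)-g(z)$ have the same sign ($-$, $0$, or $+$);
\item[(b)] $f(gx)=g(x_i)$ and $f(gy)=g(y_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\{x_i,y_i\}=\{a,b\}$ with $a<b$, and write $x[t]$ for $x$ with $t$ in coordinate $i$. We will colour $[a,b]$, choose $a'<b'$ of the same colour, and take $g$ that sends $a,b$ to $a',b'$ and fixes the other coordinates.

If $z\notin[a,b]$, colour $t$ by the signs of $f(x[t])-z$ for $f\in F$. We can require $g(z)=z$, and then (a) holds for every $f$.

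If $z\in[a,b]$, record for each $f$ the sign of $f(x[t])-t$ and, if it is not $0$, a rational strictly between $f(x[t])$ and $t$. There are countably many colours, so $a'$ and $b'$ exist. If the sign is $0$, we have (b). Otherwise, the rational separates both $f(x[a'])$ and $f(x[b'])$ from $[a',b']$. As $g(z)\in[a',b']$, we have (a).
\end{proof}

\begin{lemma}\label{lem:fuzzystep}
Let $\approx$ be an $F$-congruence. If $\lozenge_iX=\lozenge_iY$ and $\Box_iX=\Box_iY$ for $1\leq i\leq n+1$, then $X\approx Y$.
\end{lemma}
\begin{proof}
Let $Z$ consist of $0$, $1$, and all weights and coordinates in $X\cup Y$. Call a point $(s,y)$ \emph{admissible} if its weight and coordinates belong to $Z$ and
\[
s\wedge y_i\leq\lozenge_iX\quad\text{and}\quad s\to y_i\geq\Box_iX\qquad(1\leq i\leq n+1).
\]
All points of $X\cup Y$ are admissible, and lowering a weight within $Z\setminus\{0\}$ preserves admissibility. We show that $X$ absorbs every admissible point. This gives $X\approx X\cup Y$ and, by symmetry, $Y\approx X\cup Y$.

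We proceed by induction on $s\in Z\setminus\{0\}$. Let $z$ be the predecessor of $s$ in $Z$. Call $x$ \emph{good} if $(s,x)$ is admissible and absorbed by $X$. If $(r,x)\in X$ and $r\geq s$, then $x$ is good because $\{(r,x)\}$ covers $(s,x)$.

\smallskip\noindent\emph{Claim.} Let $x$ be good and $(s,y)$ admissible. Then $y$ is good, provided that for all $i\leq n$,
\begin{equation}\label{eq:safe}
y_i>z\Rightarrow x_i>z\qquad\text{and}\qquad y_i=z\Rightarrow x_i\leq z.
\end{equation}

Admissibility and~\eqref{eq:safe} are coordinatewise conditions. Following the path from $x$ to $y$, we may thus assume that $x$ and $y$ differ in exactly one coordinate.

We first show that $X$ absorbs $(t,y)$ for all $t\in(z,s)$. By (A1), we may rescale $X$, $Z$, $x$, $y$, $z$, and $s$ simultaneously. So assume that Lemma~\ref{lem:comparison} holds for $x,y,z$ with $g$ the identity. Using~\eqref{eq:safe} in case (b), we obtain for every $f\in F$
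\[
f(y)>z\Rightarrow f(x)>z\qquad\text{and}\qquad f(y)=z\Rightarrow f(x)\leq z.
\]
Choose $t\in(z,s)$ below all numbers $f(x)$ and $f(y)$ that exceed $z$. Then $\{(s,x),(z,y)\}$ covers $(t,y)$, where $(z,y)$ is omitted if $z=0$. Indeed:
\begin{itemize}
\item if $f(y)<z$, then $t\wedge f(y)=z\wedge f(y)$ and $t\to f(y)=z\to f(y)$;
\item if $f(y)=z$, then $t\wedge f(y)=z\wedge f(y)$ and $t\to f(y)=z\geq f(x)=s\to f(x)$;
\item if $f(y)>z$, then $t\wedge f(y)=t\leq s\wedge f(x)$ and $t\to f(y)=1$.
\end{itemize}
For $z>0$, the point $(z,y)$ is absorbed by the induction hypothesis. Hence, $X$ absorbs $(t,y)$ by (A2). Rescalings that fix $Z$ pointwise can move $t$ anywhere in $(z,s)$, so (A1) gives the result for all such $t$.

Now rescale again, so that Lemma~\ref{lem:comparison} holds for $x,y,s$ with $g$ the identity. Then $f(y)\geq s$ implies $f(x)\geq s$. In case (b), this follows from~\eqref{eq:safe} since no element of $Z$ lies in $(z,s)$. Choose $t\in(z,s)$ above all numbers $f(y)$ that are smaller than $s$. If $f(y)<s$, then $(s,y)$ contributes the same values to $\lozenge_f$ and $\Box_f$ as $(t,y)$. Otherwise, it contributes the same values as $(s,x)$. By (A2), $X$ absorbs $(s,y)$, and the Claim is proved.

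\smallskip
Let $(s,y)$ be admissible, and let $j\leq n+1$ be least with $y_j>z$. Suppose first that none of $y_1,\dots,y_n$ equals $z$. Since $\lozenge_jX\geq s\wedge y_j=s$, there is $(r,x)\in X$ with $r\geq s$ and $x_j\geq s$. Then $x$ is good and~\eqref{eq:safe} holds, whence $y$ is good.

Otherwise, $j\geq2$ and $y_{j-1}=z$. Since $\Box_{j-1}X\leq s\to z=z$, there is $(r,x)\in X$ with $x_{j-1}<r$ and $x_{j-1}\leq z$. If $x_{j-1}=z$, then $r\geq s$, and the Claim applies to $x$ and $y$. If $x_{j-1}<z$, put $y'=(x_1,\dots,x_{j-1},y_j,\dots,y_n)$. The point $(s,y')$ is admissible because $x_i<\min(r,s)$ for $i<j$. No coordinate of $y'$ equals $z$, so $y'$ is good by the previous paragraph. The Claim now applies to $y'$ and $y$.
\end{proof}

Let us lift this lemma to arbitrary depth. We fix a finite set $\Pi$ of variables and consider only formulas over $\Pi$.

\begin{definition}[Trees and profiles]\label{def:profiles}
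The set $T_d$ of \emph{trees} consists of the pairs $\tr=(a,S)$ with $a\in[0,1]^\Pi$, where $S=\varnothing$ if $d=0$, and $S$ is a finite subset of $(0,1]\times T_{d-1}$ otherwise. We view $\tr$ as a finite model whose root has valuation $a$ and weighted children $S$, and write $v(\phi,\tr)$ for the value at the root.

We define finite sets $\Gamma_d\subseteq\Lbi$, beginning with $\Gamma_0=\Pi\cup\{\mathbf0,\mathbf1\}$. The \emph{shape} of $\tr\in T_d$ is the total preorder $\tau$ on $\Gamma_d$ given by the values in $\tr$. For each shape, choose representatives $\mathbf0=\xi^\tau_0,\xi^\tau_1,\dots,\xi^\tau_{n+1}=\mathbf1$ of its classes in increasing order, where $n=n(\tau)$. The \emph{profile} of $\tr$ is $(\tau,x)$, where $x\in C_n$ and $x_i=v(\xi_i^\tau,\tr)$. Let $\chi_\tau$ be the conjunction of those formulas $\triangle(\gamma\to\gamma')$ and $\neg\triangle(\gamma\to\gamma')$, $\gamma,\gamma'\in\Gamma_d$, that are true according to $\tau$. Finally, $\Gamma_{d+1}$ consists of $\Gamma_0$ and all formulas
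\begin{equation}\label{eq:gamma}
\lozenge(\chi_\tau\wedge\xi^\tau_i),\qquad\Box(\chi_\tau\to\xi^\tau_i)\qquad(1\leq i\leq n(\tau)+1).
\end{equation}
\end{definition}

If $\tr$ has profile $(\tau,x)$, then $g\tr$ has profile $(\tau,gx)$. Thus, each shape occurs with every $x\in C_{n(\tau)}$. For $\tr\in T_{d+1}$, let $X_\tau(\tr)$ be the set of points $(r,x)$ s.t.\ $\tr$ has a child of weight $r$ and profile $(\tau,x)$. The formulas in~\eqref{eq:gamma} then have the values $\lozenge_iX_\tau(\tr)$ and $\Box_iX_\tau(\tr)$.

\begin{lemma}\label{lem:profile}
Let $\phi\in\Lall$ have depth at most $d$ and be ordinal on finite models. Then $\phi$ has equal values in any two trees of $T_d$ with the same profile.
\end{lemma}
\begin{proof}
Let $\Sigma_j$ be the set of subformulas of $\phi$ of depth at most $j$. Relate $\tr,\tr'\in T_j$ if $g\tr$ and $g\tr'$ agree on $\Sigma_j$ for some rescaling $g$, and let $\approx_j$ be the transitive closure of this relation. It is an equivalence relation preserved by rescalings. Replacing a child with a $\approx_j$-equivalent one of the same weight gives a $\approx_{j+1}$-equivalent tree: use the same rescaling at each link of the chain. Since $\phi$ is ordinal, it is constant on the classes of $\approx_d$. It remains to show by induction on $j$ that trees in $T_j$ with the same profile are $\approx_j$-equivalent.

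For $j=0$, such trees are equal. Assume the statement for $j$, and choose a tree $\tr_{\tau,x}\in T_j$ for every profile $(\tau,x)$. Given a family $\mathbf X=(X_\tau)_\tau$ of finite sets of points, let $[a,\mathbf X]$ be the tree with root valuation $a$ and children $(r,\tr_{\tau,x})$ for $(r,x)\in X_\tau$. Replacing the children one at a time, we obtain
\begin{equation}\label{eq:normal}
\tr\approx_{j+1}[a,(X_\tau(\tr))_\tau]\ \text{ for }\tr=(a,S),\qquad\text{and so}\qquad g[a,\mathbf X]\approx_{j+1}[ga,g\mathbf X].
\end{equation}

Fix $\tau$. Put $X\approx Y$ iff $[a,\mathbf X]\approx_{j+1}[a,\mathbf Y]$ for all $a$, all finite $U$, and all families that agree outside $\tau$ and have $X_\tau=X\cup U$ and $Y_\tau=Y\cup U$. This is an equivalence relation satisfying (C2), and~\eqref{eq:normal} yields (C1). It satisfies (C3) for
\[
F=\{x\mapsto v(\psi,\tr_{\tau,x})\mid\psi\in\Sigma_j\},
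\]
since the premise of (C3) makes $[a,\mathbf X]$ and $[a,\mathbf Y]$ agree on $\Sigma_{j+1}$.

Now let $\tr,\tr'\in T_{j+1}$ have the same profile. Their root valuations coincide, and $X_\tau(\tr)\approx X_\tau(\tr')$ for every $\tau$ by Lemma~\ref{lem:fuzzystep}. Exchanging these sets one shape at a time and using~\eqref{eq:normal}, we get $\tr\approx_{j+1}\tr'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fuzzy}]
The `if' part holds because $\Lbi$-formulas are ordinal. Conversely, let $\phi$ be ordinal and have depth $d$. By Lemma~\ref{lem:profile}, its value on $T_d$ is a function $h_\tau(x)$ of the profile. By Lemma~\ref{lem:projection}, $h_\tau(x)=x_{i(\tau)}$ for some $i(\tau)$. Thus, $\phi$ agrees on $T_d$ with
\begin{equation}\label{eq:normalform}
\bigvee_\tau(\chi_\tau\wedge\xi^\tau_{i(\tau)}).
\end{equation}
Unravelling a finite model from a state up to depth $d$ gives a tree in $T_d$ and preserves the values of formulas of depth at most $d$. Hence, the two formulas are equivalent on finite models.
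\end{proof}

Note that a formula sees only finitely many states of a finitely branching model. Theorem~\ref{thm:fuzzy} and the results of the next section therefore extend to finitely branching models.

\section{Finite crisp models}\label{sec:crisp}
The proof of Lemma~\ref{lem:fuzzystep} introduces a new successor with a small weight and then raises the weight. Crisp models do not allow this, and new ordinal statements appear.

\begin{example}\label{ex:flat}
Suppose that the successors are the flats on offer, $p$ stands for `cheap', and $q$ for `quiet'. Consider the statement \emph{`one of the flats is both the cheapest and the quietest'}. It is ordinal. It can also be checked arithmetically: it holds iff the greatest average of $p$ and $q$ equals the average of their greatest values.
\end{example}

\begin{definition}[Joint attainment]
The language $\LJ$ expands $\Lbi$ with the modalities $\J(\phi_1,\dots,\phi_m;\psi_1,\dots,\psi_l)$, $m+l\geq1$, and is interpreted on finite crisp models. Such a formula has value $1$ at $w$ if some successor $u$ satisfies $v(\phi_i,u)=v(\lozenge\phi_i,w)$ for all $i$ and $v(\psi_j,u)=v(\Box\psi_j,w)$ for all $j$. Otherwise, it has value $0$.
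\end{definition}

\begin{proposition}\label{prop:J}
On finite crisp models, every $\LJ$-formula is ordinal and is equivalent to an $\Lall$-formula. The formula $\J(p,q;)$ has no equivalent in $\Lbi$.
\end{proposition}
\begin{proof}
Ordinality is clear. Let $\alpha_1,\dots,\alpha_k$ list the formulas $\phi_i$ and $\inv\psi_j$, and let $\mathsf{av}$ be the arithmetic mean. Then $\J(\phi_1,\dots,\phi_m;\psi_1,\dots,\psi_l)$ is equivalent to
\[
\lozenge\mathbf1\wedge\triangle\bigl(\lozenge\mathsf{av}(\alpha_1,\dots,\alpha_k)\leftrightarrow\mathsf{av}(\lozenge\alpha_1,\dots,\lozenge\alpha_k)\bigr).
\]
For the last statement, take two roots, each with two leaves as its successors. Let $(p,q)$ have the values $(\frac15,\frac35),(\frac25,\frac45)$ in the first pair of leaves and $(\frac15,\frac45),(\frac25,\frac35)$ in the second. All other values of variables are $0$. By Lemma~\ref{lem:projection}, an $\Lbi$-formula copies the same one of $\mathbf0,p,q,\mathbf1$ in all four leaves. The extrema of $p$ and of $q$ are the same in both pairs, so the roots agree on $\Lbi$. They disagree on $\J(p,q;)$.
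\end{proof}

Example~\ref{ex:flat} turns out to be the only kind of ordinal use that arithmetic has here.

\begin{theorem}\label{thm:crisp}
Over finite crisp models, the following statements hold.
\begin{enumerate}
\item A formula of $\Lall$ is ordinal iff it is equivalent to a formula of $\LJ$.
\item A formula of $\Linv$ is ordinal iff it is equivalent to a formula of $\Lbi$.
\end{enumerate}
\end{theorem}

A \emph{crisp $F$-congruence} is defined as in Definition~\ref{def:congruence}, using only points of weight $1$. We identify $(1,x)$ with $x$. Properties (A1) and (A2) still hold. A \emph{contact} of $X$ is a pair $(A,B)$ of subsets of $\{1,\dots,n\}$ s.t.\ some $x\in X$ has $x_i=\lozenge_iX$ for all $i\in A$ and $x_i=\Box_iX$ for all $i\in B$.

We use the infinite Ramsey theorem and the following product version~\cite{GRS90}. Let $H_1,H_2$ be infinite sets. Given finitely many finite colourings, each defined on the pairs of subsets of $H_1$ and $H_2$ of prescribed finite sizes, there are arbitrarily large finite $H_1'\subseteq H_1$ and $H_2'\subseteq H_2$ on which all the colourings are constant. The basis of the induction below finds a dominating coordinate. This idea is familiar from Arrow's theorem and from the domination lemma of~\cite{BKL19}.

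\begin{lemma}\label{lem:crispstep}
Let $\approx$ be a crisp $F$-congruence. If $X$ and $Y$ have the same contacts, and $\lozenge_iX=\lozenge_iY$ and $\Box_iX=\Box_iY$ for $1\leq i\leq n+1$, then $X\approx Y$.
\end{lemma}
\begin{proof}
We may assume that both sets are nonempty. Let $i$ range over $\{1,\dots,n\}$, and put
\[
D=\{i\mid\Box_iX=\lozenge_iX\},\qquad E(y)=\{i\mid y_i\in\{\Box_iX,\lozenge_iX\}\}.
\]
Call $y\in C_n$ \emph{admissible} if $\Box_iX\leq y_i\leq\lozenge_iX$ for all $i$ and some $x\in X$ agrees with $y$ on $E(y)$. The members of $Y$ are admissible. As before, it suffices to show that $X$ absorbs every admissible $y$. We use induction on $|E(y)\setminus D|$.

\smallskip\noindent\emph{Basis: $E(y)=D$.} By Ramsey's theorem, there is an infinite $H\subseteq(0,1)$ s.t.\ for each $f\in F$ and $u,u'\in C_n\cap H^n$, the sign of $f(u)-f(u')$ depends only on the order type of the $2n$-tuple $(u,u')$. Fix $f$. For $u,u'\in C_n$, put $u\preceq u'$ if $f(gu)\leq f(gu')$ for a rescaling $g$ that sends their coordinates into $H$. This does not depend on $g$ and defines a total preorder.

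Let $V$ be the space of vectors in $\mathbb R^n$ that vanish on $D$, and put
\[
Q=\{\delta\in V\mid u\preceq u+\varepsilon\delta\text{ for all sufficiently small }\varepsilon>0\}.
\]
For small $\varepsilon$, the order type of $(u,u+\varepsilon\delta)$ depends only on the signs of the coordinates of $\delta$. Thus, $Q$ does not depend on $u\in C_n$ and is closed under multiplying any one coordinate by a positive number. Transitivity gives $Q+Q\subseteq Q$, and totality gives $Q\cup-Q=V$. Moreover, $u'-u\in Q$ implies $u\preceq u'$: divide the segment from $u$ to $u'$, which lies in $C_n$, into sufficiently short pieces.

We claim that there are $x,x'\in X$ with $x-y\in Q$ and $y-x'\in Q$. This is clear if $Q=V$. Otherwise, the convex cone $Q$ lies in a half-space $\{\delta\mid\lambda\cdot\delta\geq0\}$ with $0\neq\lambda\in V$. As $Q\cup-Q=V$, it contains all $\delta\in V$ with $\lambda\cdot\delta>0$. If $\lambda$ had two nonzero coordinates, we could change $\lambda\cdot\delta$ from positive to negative by scaling one coordinate of a suitable $\delta$. So $\lambda$ has a single nonzero coordinate $i\notin D$, and the claim follows from $\Box_iX<y_i<\lozenge_iX$.

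Hence, $x'\preceq y\preceq x$. Such $x,x'$ exist for every $f\in F$. If $g$ sends all coordinates in $X\cup\{y\}$ into $H$, then $gX$ covers $gy$. By (A1) and (A2), $X$ absorbs $y$.

\smallskip\noindent\emph{Induction step.} Put $E=E(y)$, choose $k\in E\setminus D$, and let $x\in X$ agree with $y$ on $E$. Let $N$ consist of $y$ and the tuples obtained by replacing one $y_i$, $i\notin E$, with $y_i\pm\varepsilon$. We take $\varepsilon>0$ so small that $N\subseteq C_n$ and $\Box_iX<y_i\pm\varepsilon<\lozenge_iX$ for $i\notin E$. Let $Z$ be the set of coordinates occurring in $X\cup N$. Choose $c\in(\Box_kX,\lozenge_kX)\setminus Z$ s.t.\ no element of $Z$ lies strictly between $c$ and $y_k$. For $u\in N$, let $u[c]$ be $u$ with $c$ in coordinate $k$. Then $u[c]$ is admissible and $E(u[c])=E\setminus\{k\}$, so $X$ absorbs $u[c]$.

For each $t\in(0,1)$, apply the product Ramsey theorem to $\mathbb Q\cap(0,t)$ and $\mathbb Q\cap(t,1)$. We obtain a rescaling $g_t$ with $g_t(y_k)=t$ and $g_t(Z\setminus\{y_k\})\subseteq\mathbb Q$ that has the following property. For each $f\in F$ and $i\notin E$, the sign of $f(g_tu)-f(g_tu')$ is the same for all $u,u'\in C_n\cap Z^n$ that differ only in coordinate $i$ and satisfy $u_i<u'_i$ and $u_k=y_k$.

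Fix $f$. If all these signs are $0$, the path from $x$ to $y$ shows that
\begin{equation}\label{eq:flat}
f(g_ty)=f(g_tx).
\end{equation}
Otherwise, there are $u^-,u^+\in N$ and rationals $q^-,q^+$ with
\begin{equation}\label{eq:bracket}
f(g_tu^-)<q^-<f(g_ty)<q^+<f(g_tu^+).
\end{equation}
Colour $t$ by the restriction of $g_t$ to $Z\setminus\{y_k\}$ and, for each $f$, by the case that occurs and the chosen $u^\pm,q^\pm$. There are countably many colours. Take $t\neq t'$ of the same colour, named so that $t'-t$ has the sign of $c-y_k$. Some rescaling $g$ agrees with $g_t$ on $Z$ and sends $c$ to $t'$. Then $g(u[c])=g_{t'}u$ for $u\in N$. Thus, each $f$ satisfies either $f(gy)=f(gx)$ by~\eqref{eq:flat}, or
\[
f(g(u^-[c]))<q^-<f(gy)<q^+<f(g(u^+[c]))
\]
by~\eqref{eq:bracket} for $t$ and $t'$. So $gx$ and the tuples $g(u[c])$ cover $gy$. By (A1) and (A2), $X$ absorbs $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crisp}]
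The `if' parts are clear. For 1., restrict Definition~\ref{def:profiles} to crisp trees and add to $\Gamma_{d+1}$ all formulas
\[
\J\bigl(\chi_\tau,(\chi_\tau\wedge\xi_i^\tau)_{i\in A};\,(\chi_\tau\to\xi_i^\tau)_{i\in B}\bigr)\qquad(A,B\subseteq\{1,\dots,n(\tau)\}).
\]
The value $\lozenge_{n(\tau)+1}X_\tau(\tr)$ tells whether $X_\tau(\tr)$ is empty. If it is not, the new formula has value $1$ iff $(A,B)$ is a contact of $X_\tau(\tr)$. The profile of $\tr$ therefore determines the contacts. The proofs of Lemma~\ref{lem:profile} and Theorem~\ref{thm:fuzzy} now apply with Lemma~\ref{lem:crispstep} in place of Lemma~\ref{lem:fuzzystep}, and~\eqref{eq:normalform} is an $\LJ$-formula.

For 2., we use crisp trees and the sets $\Gamma_d$ without $\J$. Call a tree \emph{low} if all values of variables in it lie in $[0,\frac12)\cup\{1\}$. The values of $\Lbi$-formulas then lie there too. We claim that for each $\psi\in\Linv$ of depth at most $d$ and each shape $\tau$, one fixed expression $x_i$ or $1-x_i$ gives the value of $\psi$ in all low trees of $T_d$ with profile $(\tau,x)$.

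In a low tree, the order among the numbers $x_i$ and $1-x_i$ depends only on their indices. So the claim holds for variables and constants and is preserved by connectives. Consider $\lozenge\psi$ in a low $\tr\in T_{d+1}$. By the induction hypothesis, its value is a maximum over those shapes $\sigma$ for which $X_\sigma(\tr)\neq\varnothing$. Each $\sigma$ contributes one fixed expression of the form $0$, $1$, $\lozenge_iX_\sigma(\tr)$, or $1-\Box_iX_\sigma(\tr)$. These are values of members of $\Gamma_{d+1}$ or their complements. The shape of $\tr$ determines which of them occur and which is greatest. As $\Box\psi$ is equivalent to $\inv\lozenge\inv\psi$ on crisp models, the claim follows.

Any two crisp trees can be made low by one rescaling. Hence, the value of an ordinal $\Linv$-formula depends only on the profile, and we conclude with~\eqref{eq:normalform} as before.
\end{proof}

\section{Standard semantics}\label{sec:standard}
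Every decreasing involution exchanges the values near $0$ with the values near $1$. In infinite models, this can be used in an ordinal way.

\begin{example}
The formula $\triangle\lozenge(p\wedge\inv q)$ has value $1$ iff there is a sequence of successors along which $p$ and the weight tend to $1$ while $q$ tends to $0$. Otherwise, its value is $0$. Thus, it is ordinal on all models. It distinguishes a crisp root with the leaves $(p,q)=(1-\frac1m,\frac1m)$, $m\geq3$, from one with the leaves $(1-\frac1m,\frac13)$ and $(\frac23,\frac1m)$, $m\geq3$. All these leaves satisfy $0<q<p<1$, and both families give the same infima and suprema of $p$ and $q$. As in Proposition~\ref{prop:J}, the formula has no equivalent in $\Lbi$.
\end{example}

One might hope to restore the characterisation by adding this operator, or finitely many others, to $\Lbi$. We show that this is impossible. For $\Omega\subseteq\Lall$, let $\langle\Omega\rangle$ be the least set that contains the variables and contains $\alpha(\psi_1,\dots,\psi_m)$ whenever $\alpha(p_1,\dots,p_m)\in\Omega$ and $\psi_1,\dots,\psi_m\in\langle\Omega\rangle$. For $k\geq1$, put
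\[
\theta_k=\triangle\lozenge^k\inv\lozenge(p\wedge\inv p).
\]
On crisp models, $\theta_k$ says that the states $k$ steps away come arbitrarily close to having no confusion about~$p$.

\begin{theorem}\label{thm:standard}
Let $k\geq1$.
\begin{enumerate}
\item The formula $\theta_k$ is ordinal on all models.
\item Let $\Omega$ be a set of $\Lall$-formulas of depth at most $k$ that are ordinal on finite crisp models. Then no member of $\langle\Omega\rangle$ is equivalent to $\theta_k$ on crisp models.
\end{enumerate}
Hence, over all models and over crisp models, no finite set of ordinal $\Lall$-formulas generates all ordinal $\Linv$-formulas up to equivalence.
\end{theorem}
\begin{proof}
For 1., note that $\theta_k$ takes values in $\{0,1\}$. It has value $1$ at $w_0$ iff for every $\varepsilon\in(0,\frac12)$ there are $w_1,\dots,w_k$ s.t.\ $w_iRw_{i+1}>1-\varepsilon$ for $i<k$, and $v(p,u)\notin[\varepsilon,1-\varepsilon]$ whenever $w_kRu>\varepsilon$. Given $g$ and $\varepsilon$, choose $\delta\in(0,\frac12)$ with $g(\delta)<\varepsilon$ and $g(1-\delta)>1-\varepsilon$. States that work for $\delta$ in $\M$ work for $\varepsilon$ in $g\M$. The converse follows by using $g^{-1}$.

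For 2., let $\M$ be a crisp tree with root $w$ and, for each $m\geq3$, a branch $w,w_{m,1},\dots,w_{m,k}$. The successors of $w_{m,k}$ are two leaves, with $p=\frac1m$ and $p=1-\frac1m$. All other values of variables are $0$. Obtain $\M'$ by giving each $w_{m,k}$ a third leaf with $p=\frac12$. At $w$, the formula $\lozenge^k\inv\lozenge(p\wedge\inv p)$ has value $\sup_m(1-\frac1m)=1$ in $\M$ and $\frac12$ in $\M'$. So $\theta_k$ distinguishes the roots.

We show that every $\psi\in\langle\Omega\rangle$ has equal values in the two models at each $w_{m,j}$. Ordinality is preserved by substitution, so $\psi$ is ordinal on finite crisp models. The submodels generated by $w_{m,j}$ are finite. By Theorem~\ref{thm:crisp}, it suffices to consider $\LJ$-formulas on them. By Lemma~\ref{lem:projection}, such a formula copies the same one of $\mathbf0,p,\mathbf1$ in the three leaves of $w_{m,k}$. Thus, the third leaf changes no maximum or minimum, and it attains one only if the other two leaves do so as well. It therefore has no effect on $\Box$, $\lozenge$, or $\J$ at $w_{m,k}$. Agreement at all $w_{m,j}$ follows by induction on formulas.

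Finally, we prove agreement at $w$ by induction on the construction of $\psi\in\langle\Omega\rangle$. It holds for variables. Let $\psi=\alpha(\psi_1,\dots,\psi_l)$ with $\alpha\in\Omega$. Its value at $w$ depends only on the values of the $\psi_i$ within distance $k$ of $w$, that is, at $w$ and the states $w_{m,j}$. These agree by the induction hypothesis and the previous paragraph.
\end{proof}

\section{Complexity}\label{sec:complexity}
Although the ordinal fragment of $\KinvG$ is not finitely generated, its members can be recognised in polynomial space. A \emph{strong negation} is a decreasing bijection $\iota$ of $[0,1]$ with $\iota=\iota^{-1}$.

\begin{theorem}\label{thm:complexity}
For each of the four classes $\Kc$ and $\phi\in\Linv$, the following are equivalent:
\begin{itemize}
\item[(i)] $\phi$ is ordinal on $\Kc$;
\item[(ii)] the values of $\phi$ on $\Kc$ do not depend on which strong negation interprets $\inv$;
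\item[(iii)] $\phi$ commutes with $x\mapsto x^2$ on $\Kc$.
\end{itemize}
It is $\pspace$-complete to decide whether these conditions hold.
\end{theorem}

Put $\iota_0(x)=1-x$ and $\iota_1(x)=\sqrt{1-x^2}$. We write $\iota<\kappa$ if $\iota(x)<\kappa(x)$ on $(0,1)$; thus, $\iota_0<\iota_1$. By Trillas' theorem~\cite{Trillas79}, the strong negations are exactly the maps $g^{-1}\iota_0g$ with $g$ a rescaling. We need a version for pairs. Let $\overline{\mathbb R}=[-\infty,+\infty]$.

\begin{lemma}\label{lem:negations}
Let $\iota$ and $\kappa$ be strong negations.
\begin{enumerate}
\item There is a strong negation $\nu$ with $\iota<\nu$ and $\kappa<\nu$.
\item If $\iota<\kappa$, there is an increasing bijection $e:\overline{\mathbb R}\to[0,1]$ with $e(-x)=\iota(e(x))$ and $e(1-x)=\kappa(e(x))$. Hence, any two such pairs are simultaneously conjugate by a rescaling.
\end{enumerate}
\end{lemma}
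\begin{proof}
For 1., the map $\mu=\max(\iota,\kappa)$ is a decreasing bijection, and $y\leq\mu(x)$ iff $x\leq\mu(y)$. So $\mu$ is a strong negation. Write $\mu=g^{-1}\iota_0g$ and take $\nu=g^{-1}\iota_1g$.

For 2., let $a<b$ be the fixed points of $\iota$ and $\kappa$, and put $h=\kappa\iota$. This rescaling satisfies $h(x)>x$ on $(0,1)$, so the intervals $[h^m(a),h^{m+1}(a))$, $m\in\mathbb Z$, partition $(0,1)$. Choose an increasing bijection $e:[0,\frac12]\to[a,b]$ and extend it to $[0,1]$ by $e(1-x)=\kappa(e(x))$. Then $e(1)=h(a)$, and we can extend $e$ to $\mathbb R$ by $e(x+1)=h(e(x))$. Send $-\infty$ to $0$ and $+\infty$ to $1$. Since $h^{-1}\kappa=\kappa h$, the equation $e(1-x)=\kappa(e(x))$ holds everywhere. Finally, $e(-x)=h^{-1}(e(1-x))=\iota(e(x))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Write $v^\iota$ for the valuation with $\inv$ read as $\iota$. Induction on $\phi$ gives
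\begin{equation}\label{eq:transport}
v^{\iota}_{g\M}(\phi,w)=g\bigl(v^{g^{-1}\iota g}_{\M}(\phi,w)\bigr).
\end{equation}
Say that two strong negations \emph{agree} if they give $\phi$ the same values on $\Kc$. By~\eqref{eq:transport}, $\phi$ commutes with $g$ iff $\iota_0$ and $g^{-1}\iota_0g$ agree. So (i) and (ii) are equivalent, and they imply (iii). If (iii) holds, then $\iota_0$ and $\iota_1$ agree. Agreement is preserved by simultaneous conjugation, again by~\eqref{eq:transport}. By item~2 of Lemma~\ref{lem:negations}, all pairs $\iota<\kappa$ agree, and item~1 gives (ii).

For hardness, we reduce from validity in the classical logic $\mathbf K$, which is $\pspace$-hard~\cite{Ladner77}. Let $\psi$ be built using $\mathbf0$, $\to$, and $\Box$, and obtain $\psi'$ by replacing each $p$ with $\triangle p$. In any model, $\psi'$ has the classical value of $\psi$ under the successor relation, where $p$ counts as true iff its value is $1$. For a fresh $q$, consider $\neg\psi'\wedge\triangle(q\leftrightarrow\inv q)$. If $\psi$ is valid, this formula is constantly $0$, hence ordinal. Otherwise, take a finite classical countermodel and set $q=\frac12$. At the refuting state, the formula has value $1$ before squaring and $0$ afterwards.

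For the upper bound, we transfer the truth values to $\overline{\mathbb R}$ using Lemma~\ref{lem:negations} for $\iota_0<\iota_1$. Let $\phi_0$ and $\phi_1$ be copies of $\phi$ with $\inv$ read as $-x$ and $1-x$, respectively. Then $\phi$ is not ordinal iff these copies differ at some state of an $\overline{\mathbb R}$-valued model of the given class. We express this by a short first-order sentence about $\overline{\mathbb R}$.

Let $\Sigma_j$ be the set of subformulas of $\phi_0$ and $\phi_1$ of depth at most $j$. We define $\rho_j(a)$, saying that the tuple $a=(a_\psi)_{\psi\in\Sigma_j}$ is realised at some state. The formula $\rho_0(a)$ says that $a$ respects the connectives. For $r>-\infty$ and a tuple $b$ indexed by $\Sigma_j$, call $(r,b)$ \emph{allowed} if $\rho_j(b)$ holds and
\[
r\wedge b_\psi\leq a_{\lozenge\psi}\ \text{ for all }\lozenge\psi\in\Sigma_{j+1},\qquad
r\to b_\psi\geq a_{\Box\psi}\ \text{ for all }\Box\psi\in\Sigma_{j+1}.
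\]
For crisp models, we also require $r=+\infty$. Now $\rho_{j+1}(a)$ says that $a$ respects the connectives and that
\begin{itemize}
\item for each $\lozenge\psi\in\Sigma_{j+1}$ and $z<a_{\lozenge\psi}$, some allowed $(r,b)$ has $r\wedge b_\psi>z$;
\item for each $\Box\psi\in\Sigma_{j+1}$ and $z>a_{\Box\psi}$, some allowed $(r,b)$ has $r\to b_\psi<z$.
\end{itemize}
For finite models, we replace the two final inequalities with $r\wedge b_\psi=a_{\lozenge\psi}$ and $r\to b_\psi=a_{\Box\psi}$. The conditions are necessary by the semantics. They are sufficient because we can attach disjoint models realising the chosen tuples $b$ to a new root. In the finite case, one witness per modal formula is enough.

Number the modal formulas and express the choice among them by a universally quantified variable. All the conditions then share one block $\exists r\exists b$, so $\rho_j$ occurs in $\rho_{j+1}$ only once. Hence, for $d$ the depth of $\phi$, the sentence $\exists a(\rho_d(a)\wedge a_{\phi_0}\neq a_{\phi_1})$ can be written in prenex form in polynomial time. Its atoms compare terms of the forms $\pm x+k$, $k$, and $\pm\infty$, where the integers $k$ are polynomially bounded.

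It remains to evaluate this sentence. We use the usual bounding argument for difference constraints (cf.~\cite{Koubarakis94}). Adjoin an entry $0$ to every tuple. Call two tuples \emph{$B$-equivalent} if they have the same infinite entries and their finite entries give the same signs to all $\pm a_i\pm a_j-k$, for integers $|k|\leq B$ ($i=j$ is allowed). The \emph{$B$-marks} of $a$ are $\pm\infty$ and the numbers $\pm a_i+k$ and $k/2$ for $|k|\leq B$. The $B$-class of an extension $(a,c)$ is determined by the $B$-class of $a$ and the position of $c$ among the $B$-marks. The order of these marks is determined by the $3B$-class of $a$.

Choose a polynomially bounded $B$ s.t.\ $B$-equivalent tuples satisfy the same atoms of our sentence. By induction and density, a subformula with $m$ quantifiers does not distinguish $3^mB$-equivalent tuples. Let $m$ now be the total number of quantifiers. Each quantifier needs to try only the $3^mB$-marks of the earlier values and one number in each interval between them. Thus, the $l$-th quantifier can be restricted to $\pm\infty$ and the multiples of $2^{-l-1}$ of absolute value at most $l(3^mB+1)$. These numbers have polynomially many bits, so depth-first evaluation uses polynomial space.
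\end{proof}

Together with Theorems~\ref{thm:fuzzy} and~\ref{thm:crisp}, this shows that over finite models, fuzzy or crisp, it is $\pspace$-complete to decide whether an $\Linv$-formula has an equivalent in $\Lbi$.

\section{Conclusion}\label{sec:conclusion}
We asked whether numerical connectives can express qualitative statements that lie beyond $\KbiG$. Over finite fuzzy models, no connective can. Over finite crisp models, arbitrary connectives yield exactly joint attainment, and the involution yields nothing. In the standard semantics, the involution alone yields ordinal statements that no finite set of ordinal formulas generates, yet ordinality of $\Linv$-formulas remains $\pspace$-complete.

Several questions are left open. First, the sets $\Gamma_d$ grow by an exponential at each modal level, and we do not know the optimal size of the equivalents in Theorems~\ref{thm:fuzzy} and~\ref{thm:crisp}. Second, Theorem~\ref{thm:standard} does not exclude a natural grammar for the ordinal fragment of $\KinvG$ that uses auxiliary non-ordinal subformulas. Third, our constructions add successors freely, so they do not apply directly to the epistemic models of~\cite{BFK25b}. It would be interesting to know which of the results hold there.

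\end{document}
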